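# Poles of Stable Linear Systems with an M-Matrix Batch Information Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—The batch mean square estimation error is supermodular in the sensor schedule when each sensor reads one state with independent noise and the batch prior information matrix is an M-matrix. We ask which poles are compatible with this hypothesis, for stable time-invariant systems with $n$ states, nonsingular noise and a horizon of at least three steps. For all sufficiently large $n$ we determine the set of such poles exactly. Its boundary consists of explicit arcs joining consecutive Farey points of the unit circle. For every $n\ge3$ we determine the set in the sector $|\arg\lambda|\le2\pi/n$. For every $n\ge4$ we determine the least decay rate at each frequency within a factor $1+O(n^{-2})$. Consequently, a damped oscillation sampled with period $h\to0$ needs order $1/h$ states in any such model that is supermodular for all horizons and all single-state sensors. Positivity of the dynamics alone needs a bounded number.**

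***Index Terms*—Batch state estimation; Supermodularity; M-matrices; Positive systems; Eigenvalue regions.**

## I. Introduction

Greedy sensor scheduling has a performance guarantee when the estimation error is supermodular. Singh, Yong and Frazzoli [1] proved supermodularity for batch state estimation when the prior information matrix of the whole trajectory is a strictly diagonally dominant M-matrix with a strictly ultrametric inverse.

That matrix is generated by a dynamical system, so the hypothesis restricts the dynamics. Some restrictions can be removed by changing coordinates, as [1, Remark 1] proposes for the measurement model, or by changing the noise model. Restrictions on the poles cannot. We therefore ask: *how lightly damped can an oscillation be in an $n$-state system whose batch information matrix is an M-matrix?*

**Literature Review.** The conditions of [1] extend the single-step conditions of [2]. The M-matrix property alone suffices for supermodularity [3], [4]. Jain, Seth and Tomar [5] showed that it is also necessary, up to sign changes of the coordinates, when sensors may be repeated. These results take the information matrix as given. The property is also equivalent to total positivity of order two of the Gaussian trajectory [6].

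The M-matrix property makes the transition matrix nonnegative. Its poles therefore lie in the eigenvalue region of stochastic matrices, found by Dmitriev and Dynkin [7] in the sector $|\arg\lambda|\le2\pi/n$ and by Karpelevič [8] in general. See [9] for the modern statement and [10], [11] for recent proofs. This is the strongest earlier restriction we know, and it is far from sharp here. Our question also concerns zeros of Laplacian determinants on periodic graphs. Kenyon [12] showed that these are real for planar strips, whereas our graphs are arbitrary.

**Contributions.** We give two-sided bounds on the pole region (Theorem 1). We then find it exactly, in a sector for every $n\ge3$ and at all angles for large $n$ (Theorem 2), and deduce the number of states that supermodularity requires (Corollary 1).

Two ideas are borrowed. Our construction uses the directed graphs that realize the Karpelevič boundary [13], with different weights and a different eigenvalue equation. Our exclusion argument tests an equilibrium against a monotone vector field, as in the theory of cable webs [14]. The main work is to construct that field.

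*Notation:* Inequalities between matrices are entrywise, and $\succ$ is the positive definite order. A Z-matrix has nonpositive off-diagonal entries. A positive definite Z-matrix is an M-matrix and has a nonnegative inverse. We write $\mathbf 1$ for the all-ones vector, $e_j$ for coordinate vectors, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Constants in $O(\cdot)$ are absolute.

## II. Problem Formulation

### A. Network Dynamics

Consider
$$x_{t+1}=Ax_t+w_t,\qquad x_t\in\mathbb R^n,$$
where $x_1,w_1,w_2,\dots$ are independent Gaussian vectors with covariances $P_1,W,W,\dots$ Known inputs do not affect covariances and are omitted.

**Assumption 1 (Stability and Nonsingular Noise).** *Throughout, $A$ has spectral radius less than one, $W\succ0$ and $P_1\succ0$.*

Put
$$Q=W^{-1},\qquad B=QA,\qquad D=Q+A^\top QA. \tag{1}$$
The batch prior information matrix $\bar\Omega_{1:T}=\mathrm{Cov}(x_1,\dots,x_T)^{-1}$ is block tridiagonal. Its subdiagonal blocks are $-B$, and its diagonal blocks are $P_1^{-1}+A^\top QA,\ D,\dots,D,\ Q$.

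**Definition 1 (M-System).** *The system is an M-system if $\bar\Omega_{1:T}$ is an M-matrix for some, and hence every, $T\ge3$.*

The additional ultrametric condition of [1] leaves no nonzero pole, as we verify in Appendix A.

**Proposition 1 (Ultrametric Priors).** *If $T\ge3$ and $\bar\Omega_{1:T}^{-1}$ is strictly ultrametric [1, Definition 6], then $A^2=0$.*

### B. Pole Region Problem

**Problem 1.** *Determine the set $\mathcal R_n$ of complex numbers that are an eigenvalue of $A$ for some M-system with $n$ states.*

A system with a pole outside $\mathcal R_n$ is not an M-system for any choice of coordinates and covariances. The sets $\mathcal R_n$ increase with $n$, are closed under conjugation, and are star-shaped about $0$ (Appendix A). We study them through the least decay rate at frequency $\theta$,
$$\tau_n(\theta)=\inf\{\tau>0:\ e^{-\tau+\mathrm i\theta}\in\mathcal R_n\}.$$

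## III. The Pole Region of M-Systems

### A. Farey Arcs

Let $n\ge3$. If $\theta/2\pi$ is a fraction with denominator at most $n$, then $\tau_n(\theta)=0$: take $W=P_1=I$ and let $A$ be a multiple of a permutation matrix.

Any other $\theta/2\pi$ lies strictly between consecutive reduced fractions $p/q<p'/q'$ with denominators at most $n$. These satisfy $qp'-q'p=1$ and $q+q'>n$. Replacing $\theta$ by $-\theta$ if necessary, we assume $q<q'$. Put
$$\alpha=\theta-\frac{2\pi p}{q},\qquad \beta=\frac{2\pi p'}{q'}-\theta,\qquad d=\Big\lfloor\frac nq\Big\rfloor,\qquad N=\min\{q',qd\}.$$
Then $\alpha+\beta=2\pi/(qq')$, $q'\ge3$ and $N>n/2$.

**Definition 2 (Critical Decay Rate).** *The rate $\tau^*$ is the positive root of*
$$\tanh\frac{q\tau}{2}\,\tanh\frac{q'\tau}{2d}=\tan\frac{q\alpha}{2}\,\tan\frac{q'\beta}{2d}. \tag{2}$$

The two angles on the right sum to a strict convex combination of $\pi/q'$ and $\pi/(qd)$, which is less than $\pi/2$. The right side therefore lies in $(0,1)$, and the root exists and is unique.

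### B. Bounds and Exact Boundary

The following is proved in Appendices B and C.

**Theorem 1 (Two-Sided Bound).** *Let $n\ge3$, and let $\theta$ lie between Farey angles as above. Then*
$$\sqrt{\alpha\beta}\le\tau_n(\theta)\le\tau^*.$$
*If $n\ge4$, then also $\tau^*\le\sqrt{\alpha\beta/\cos(\pi/N)}$.*

Thus, in the $(\theta,\tau)$-plane, poles avoid the half-disk over every Farey interval. The bounds differ by less than $7.5\%$ for $n\ge10$, and by less than $2.1\%$ for $n\ge20$. Our main result, proved in Appendix D, closes the gap in two cases.

**Theorem 2 (Exact Pole Region).**

1. *For every $n\ge3$, a number with $0<|\lambda|<1$ and $|\arg\lambda|\le2\pi/n$ belongs to $\mathcal R_n$ if and only if*
$$|1-\lambda|^2>2\tan(\pi/n)\,|\mathrm{Im}\,\lambda|. \tag{3}$$
2. *There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and all $\theta$ between Farey angles,*
$$e^{-\tau+\mathrm i\theta}\in\mathcal R_n\iff\tau>\tau^*.$$

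The boundary in (3) is the hyperbolic geodesic from $1$ to $e^{\pm2\pi\mathrm i/n}$ in the unit disk. For nonnegative matrices it is the straight chord [7]. Requiring strict diagonal dominance, as in [1], does not change $\mathcal R_n$ (Lemma 1).

### C. State Dimension Required for Supermodularity

Call a system *supermodular* if its batch mean square error is supermodular for every horizon and every finite family of single-state sensors with independent noises, repetitions allowed. The following is proved in Appendix E.

**Corollary 1 (Sampled Oscillations).** *M-systems are supermodular, and the poles of every supermodular system with $n$ states lie in $\mathcal R_{2n}$. Fix $a,\omega>0$, let $\lambda=e^{(-a+\mathrm i\omega)h}$, and put*
$$n^*=\frac{\pi}{\arctan\big(|1-\lambda|^2/(2\,\mathrm{Im}\,\lambda)\big)}\sim\frac{2\pi\omega}{(a^2+\omega^2)h}\qquad(h\to0).$$
*For small $h$, the least dimension of an M-system with pole $\lambda$ is $\lfloor n^*\rfloor+1$. Every supermodular system with this pole has more than $n^*/2$ states.*

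In contrast, a stable nonnegative matrix of order $n$ has this eigenvalue for every $h$ once $n\ge3$ and $\tan(\pi/n)<a/\omega$. Take $\exp(h\gamma(\Pi-I)-h\epsilon I)$, with $\Pi$ the cyclic shift and suitable $\gamma,\epsilon>0$. For example, $0.95+0.05\mathrm i$ is a pole of a stable positive system with 5 states. By (3), an M-system needs exactly 63 states, and a supermodular system needs at least 32.

## IV. Conclusion and Future Work

The M-matrix hypothesis imposes a minimum damping that depends on how well the frequency is approximated by fractions with denominator at most $n$. We found this minimum exactly for large $n$, and at low frequencies for all $n\ge3$.

We did not optimize $n_0$, and the proof gives a large value. For smaller $n$ outside the sector we prove only Theorem 1, and whether $\tau_n=\tau^*$ there remains open. Which complete spectra can occur is a further question.

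## APPENDIX

### A. Proof of Proposition 1 and Reduction to a Matrix Polynomial

*Proof of Proposition 1.* A strictly ultrametric matrix and its inverse have the same zero entries [15]. The $(3,1)$ block of $\bar\Omega_{1:T}$ vanishes, so $0=\mathrm{Cov}(x_3,x_1)=A^2P_1$. ∎

Call $L(z)=D-z^{-1}B-zB^\top$ *admissible* if $D$ is a symmetric Z-matrix, $B\ge0$ and $L(1)\succ0$.

**Lemma 1.** *Let $0<|\lambda|<1$. Then $\lambda\in\mathcal R_n$ if and only if $L(\lambda)$ is singular for some admissible $L$ of order $n$. One may require $L(1)\mathbf 1>0$, and one may require $\bar\Omega_{1:T}$ to be strictly diagonally dominant.*

*Proof.* The matrices (1) satisfy
$$L(z)=(I-zA^\top)\,Q\,(I-z^{-1}A). \tag{4}$$
For stable $A$, this gives $L(z)\succ0$ on $|z|=1$. It also shows that the zeros of $\det L$ in the punctured unit disk are the nonzero poles. This proves necessity.

Conversely, let $L$ be admissible. After congruence by the positive diagonal matrix $\mathrm{diag}(L(1)^{-1}\mathbf 1)$, we have $\eta:=L(1)\mathbf 1>0$. As in [16], iterate
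$$Q_0=D,\qquad Q_{k+1}=D-B^\top Q_k^{-1}B.$$
Each $Q_k$ is a symmetric Z-matrix with $Q_k\mathbf 1\ge B\mathbf 1+\eta$. Indeed, this holds for $k=0$. It implies $Q_k^{-1}\ge0$ and $Q_k^{-1}B\mathbf 1\le\mathbf 1$, which give it for $k+1$.

The sequence decreases in the semidefinite order and is bounded below by $(\min_j\eta_j)I$. Let $Q$ be its limit, and set $A=Q^{-1}B$ and $W=P_1=Q^{-1}$. Then (1) holds. Since $A\ge0$ and $A\mathbf 1<\mathbf 1$, the matrix $A$ is stable. Finally, $\bar\Omega_{1:T}$ is a Z-matrix with positive row sums, and $\lambda$ is a pole by (4). ∎

Adding an independent state shows $\mathcal R_n\subseteq\mathcal R_{n+1}$. For $0\le r\le1$, replacing $(A,W,P_1)$ by $(rA,W,W)$ preserves the M-system property, because $D$ becomes $(1-r^2)Q+r^2D$. Hence $\mathcal R_n$ is star-shaped.

### B. Proof of Theorem 1: Upper Bounds

*Proof that every $\tau>\tau^*$ is attained.* Let $\lambda=e^{-\tau+\mathrm i\theta}$. Since $q'\ge n-q+1\ge d$, we can write $q'=\sum_{j\in\mathbb Z/d}k_j$ with positive integers $k_j$ that differ by at most one. Take states $(j,l)$ with $1\le l\le\max\{q,k_j\}$. Their number is $n'=\max\{qd,q'\}\le n$. Draw the arcs

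- $(j,l)\to(j,l+1)$, with weight $1/\varepsilon$;
- $(j,q)\to(j,1)$, with weight $\gamma_1$;
- $(j,k_j)\to(j+1,1)$, with weight $\gamma_2$.

For positive weights,
$$L(z)=\sum_je_{(j,1)}e_{(j,1)}^\top+\sum_{a\to b}\mathrm{weight}(a\to b)\,(e_b-ze_a)(e_b-z^{-1}e_a)^\top$$
is admissible.

In the bilinear form $\tilde v^\top L(\lambda)v$, use the coordinates $v_{(j,1)}$ and $v_{(j,l+1)}-\lambda^{-1}v_{(j,l)}$. Do the same for $\tilde v$, with $\lambda$ in place of $\lambda^{-1}$. Both changes have determinant one, and the terms containing $1/\varepsilon$ become $\varepsilon^{-1}I_{n'-d}$. Hence $F=\varepsilon^{n'-d}\det L(\lambda)$ is a polynomial in $(\varepsilon,\gamma_1,\gamma_2)$.

Put $J(\zeta)=\zeta+\zeta^{-1}-2$, and let $R$ be the cyclic matrix of order $d$ with $R_{j,j+1}=\lambda^{k_j}$. Setting the difference coordinates to zero gives
$$F|_{\varepsilon=0}=\det\big[(1-\gamma_1J(\lambda^q))I-\gamma_2(R+R^{-1}-2I)\big]=\prod_{\zeta^d=\lambda^{q'}}\big(1-\gamma_1J(\lambda^q)-\gamma_2J(\zeta)\big).$$

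Take $\zeta_0=e^{-q'(\tau+\mathrm i\beta)/d}$. Since $J(e^{-u})=4\sinh^2(u/2)$, the numbers $J(\lambda^q)$ and $J(\zeta_0)$ have arguments $-2\psi_1$ and $2\psi_2$, where $\psi_1,\psi_2\in(0,\pi/2)$ and
$$\tan\psi_1=\frac{\tan(q\alpha/2)}{\tanh(q\tau/2)},\qquad\tan\psi_2=\frac{\tan(q'\beta/2d)}{\tanh(q'\tau/2d)}.$$
The condition $\tau>\tau^*$ says that $2\psi_1+2\psi_2<\pi$. The two numbers are therefore independent over $\mathbb R$, and $1$ is a positive combination of them.

Thus the factor for $\zeta_0$ vanishes at some $\gamma_1,\gamma_2>0$. No other factor vanishes there, since $J$ is injective on the punctured unit disk. The implicit function theorem gives a zero of $F$ with $\varepsilon,\gamma_1,\gamma_2>0$. By Lemma 1, $\lambda\in\mathcal R_{n'}\subseteq\mathcal R_n$. ∎

*Proof of the bound on $\tau^*$.* Put $(t,a,b)=(\tau^*,\alpha,\beta)/(\alpha+\beta)$. Equation (2) becomes
$$\frac{\tanh\epsilon_1t}{\tan\epsilon_1a}\cdot\frac{\tanh\epsilon_2t}{\tan\epsilon_2b}=1,\qquad\epsilon_1=\frac\pi{q'},\quad\epsilon_2=\frac\pi{qd}.$$
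Each ratio decreases in its $\epsilon_j$. With $\epsilon=\pi/N\le\pi/3$, we get $\tanh^2\epsilon t\le\tan\epsilon a\tan\epsilon b$. Since $a+b=1$, this is
$$\sinh^2\epsilon t\le\sin\epsilon a\,\sin\epsilon b/\cos\epsilon.$$
Hence $t^2\le ab/\cos\epsilon$. ∎

### C. Proof of Theorem 1: Lower Bound

The first lemma excludes a pole using only the arguments of the entries of a null vector.

**Lemma 2.** *Let $\lambda=e^{-\tau+\mathrm i\theta}$ with $\tau>0$, and let $c>0$. Suppose that for every $n$-point set $\Phi\subset\mathbb T$ there are continuous, piecewise $C^1$ functions $s,m:\mathbb T\to\mathbb R$ with*
$$(s'-c)(s'+1/c)\le m'+2ms', \tag{5}$$
$$s(\phi+\theta)=s(\phi)+\tau,\qquad m(\phi+\theta)=m(\phi)\qquad(\phi\in\Phi). \tag{6}$$
*Then $\lambda\notin\mathcal R_n$.*

*Proof.* Suppose $L(\lambda)v=0$, with $v\ne0$, $L$ admissible and $\eta=L(1)\mathbf 1>0$. Choose $\Phi$ to contain the arguments of the nonzero entries of $v$. Put $\mu=(c-1/c)/2$ and define a continuous field on $\mathbb C$ by
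$$U(re^{\mathrm i\phi})=e^{2s(\phi)}\big(1+\mathrm i(\mu+m(\phi))\big)\,re^{\mathrm i\phi}.$$
In the orthonormal polar frame, the symmetric part of its Jacobian is
$$e^{2s}\begin{pmatrix}1&s'\\ s'&1+m'+2(\mu+m)s'\end{pmatrix}.$$
This is positive semidefinite by (5). Integrating along generic segments and using continuity gives
$$\mathrm{Re}\,\overline{(U(\xi)-U(\zeta))}(\xi-\zeta)\ge0\qquad(\xi,\zeta\in\mathbb C). \tag{7}$$

Let $u_j=U(v_j)$. By (6), $U(\lambda v_j)=u_j/\bar\lambda$. Now
$$L(\lambda)=\mathrm{diag}(\eta)+\sum_{j<k}|D_{jk}|(e_j-e_k)(e_j-e_k)^\top+\sum_{j,k}B_{jk}(e_j-\lambda e_k)(e_j-\lambda^{-1}e_k)^\top.$$
Therefore
$$0=u^*L(\lambda)v=\sum_j\eta_j\bar u_jv_j+\sum_{j<k}|D_{jk}|\overline{(u_j-u_k)}(v_j-v_k)+\sum_{j,k}B_{jk}\overline{(U(\lambda v_j)-u_k)}(\lambda v_j-v_k).$$
The first sum has positive real part. The other two have nonnegative real parts by (7), a contradiction. ∎

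Given $\Phi$, form a multigraph $\Gamma$ on the vertex set $\Phi\cup(\Phi+\theta)$. Its edges are the arcs of $\mathbb T$ between consecutive vertices, and $n$ *chords* joining $\phi$ to $\phi+\theta$ for $\phi\in\Phi$.

A *cycle* $C$ means an oriented simple cycle of $\Gamma$. Let $C^+$ and $C^-$ be the unions of the arcs it traverses forward and backward. Let $k(C)$ count its chords, with sign $+1$ for the direction $\phi+\theta\to\phi$ and $-1$ for the reverse. Then
$$|k(C)|\le n,\qquad|C^+|+|C^-|\le2\pi,\qquad|C^+|-|C^-|=k(C)\theta-2\pi j(C) \tag{8}$$
for an integer $j(C)$.

**Lemma 3.** *Let $g_-\le g_+$ be piecewise continuous on $\mathbb T$. Suppose every cycle satisfies*
$$\int_{C^+}g_+-\int_{C^-}g_-\ge k(C)\tau. \tag{9}$$
*Then some continuous, piecewise $C^1$ function $s$ satisfies $g_-\le s'\le g_+$ and the first condition in (6).*

*Proof.* Give each arc the cost $\int g_+$ forward and $-\int g_-$ backward. Give each chord the cost $\tau$ from $\phi$ to $\phi+\theta$ and $-\tau$ in reverse. No closed walk has negative cost. Shortest-path distances from a fixed vertex therefore define $s$ on the vertices, with every increment at most the corresponding cost. On each arc, take for $s'$ the convex combination of $g_-$ and $g_+$ that has the required integral. ∎

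*Proof of the lower bound.* Take $\tau=\sqrt{\alpha\beta}$, $c=\sqrt{\beta/\alpha}$, $m=0$, $g_+=c$ and $g_-=-1/c$. Condition (9) is immediate when $k\le0$.

When $1\le k\le n$, the fraction $j/k$ lies outside $(p/q,p'/q')$. By (8), either $|C^+|\ge k\alpha$ or $|C^-|\ge k\beta$, and each gives (9). Lemmas 3 and 2 exclude this $\tau$, and star-shapedness excludes every smaller one. ∎

### D. Proof of Theorem 2

By Appendix B and star-shapedness, it suffices to exclude $\tau=\tau^*$. Fix $\Phi$ and put
$$c=\frac{\tanh(q\tau/2)}{\tan(q\alpha/2)}=\frac{\tan(q'\beta/2d)}{\tanh(q'\tau/2d)},\qquad K=c+\frac1c\ge2.$$

We use two families of exact solutions of (5). Let $\kappa\in\{c,-1/c\}$, and let $0<w<\pi/2$ satisfy $|\kappa|\tan w<1$. On $[-w,w]$ define the *profile*
$$f=\cos t+\kappa\sin t,\qquad\sigma=\frac{f'}f,\qquad m=\frac{\kappa K^2}{2}\cdot\frac{\sin^2w-\sin^2t}{f^2}. \tag{10}$$
Since
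$$(f'-\kappa f)(f'+f/\kappa)=-\kappa K^2\sin t\cos t=(mf^2)',$$
condition (5) holds with equality for $s'=\sigma$. Also $m(\pm w)=0$ and $\int\sigma=2\,\mathrm{artanh}(\kappa\tan w)$.

Call the profile *red* if $\kappa=c$ and *blue* otherwise. A red profile of length $q\alpha$ raises $s$ by $q\tau$. A blue profile of length $\ell$ lowers $s$ by
$$\Lambda(\ell)=2\,\mathrm{artanh}\big(c^{-1}\tan(\ell/2)\big).$$
Set $\Lambda=+\infty$ for $\ell\ge2\arctan c$. Where $\Lambda$ is finite, all its derivatives are nonnegative, because this holds for $\tan$ and $\mathrm{artanh}$. With $\bar\ell=q'\beta/d$, we have $d\Lambda(\bar\ell)=q'\tau$.

*Proof of part 1.* The angles $0$ and $\pm2\pi/n$ are Farey angles, and (3) holds on those rays. So let $0<\theta<2\pi/n$. Then $q=1$, $q'=d=n$ and $\alpha=\theta$. Equation (2) reduces to $\cosh\tau^*=\cos\theta+\tan(\pi/n)\sin\theta$, so (3) says exactly that the decay rate exceeds $\tau^*$.

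List the lifts of $\Phi$ to $\mathbb R$ in increasing order, so that $\phi_{j+n}=\phi_j+2\pi$. Put
$$\omega_j=\max_{k\le j}\big(\phi_k+(j-k)\theta\big).$$
The maximum exists because $n\theta<2\pi$. We have $\omega_j\ge\phi_j$, $\omega_{j+1}\ge\omega_j+\theta$ and $\omega_{j+n}=\omega_j+2\pi$.

Place a red profile on each window $[\omega_j,\omega_j+\theta]$. The $n$ gaps between windows have lengths $\ell_j\ge0$ with mean $\beta$. By convexity, $\sum\Lambda(\ell_j)\ge n\tau$. We can therefore place blue profiles on subintervals of the gaps with total drop exactly $n\tau$. Set $s'=m=0$ elsewhere. The resulting functions are periodic and satisfy (5).

If the maximum defining $\omega_j$ is attained at $k$, then windows $k,\dots,j$ abut and cover $[\phi_j,\phi_j+\theta]$. On their union, $s'$ and $m$ are $\theta$-periodic. This gives (6), and Lemma 2 applies. ∎

*Proof of part 2.* We first build two circular coordinates that agree at the ends of each chord. We then lay profiles along these coordinates, with endpoints placed near the cycles that have little slack in (9).

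**Step 1: coordinates.** Take the function $s$ from the proof of the lower bound and multiply it by $\sqrt{\alpha\beta}$. Its slope lies in $[-\alpha,\beta]$, and it rises by $\alpha\beta$ from $\phi$ to $\phi+\theta$ for $\phi\in\Phi$. Without changing its values at the vertices, give it slope $\beta$ on an initial part of each arc, colored red, and slope $-\alpha$ on the rest, colored blue.

For a cycle $C$, let $r^\pm$ and $b^\pm$ be the red and blue lengths of $C^\pm$. Then
$$\beta(r^+-r^-)-\alpha(b^+-b^-)=k\alpha\beta.$$
Write $(k,j)=x(q,p)+y(q',p')$ with integers $x,y$. Together with (8), this gives
$$r^+-r^-=xq\alpha,\qquad b^+-b^-=-yq'\beta. \tag{11}$$
Signed red and blue lengths from a base point therefore define continuous maps
$$X:\Gamma\to\mathbb R/q\alpha\mathbb Z,\qquad Y:\Gamma\to\mathbb R/q'\beta\mathbb Z,$$
both constant on chords. Since $k\le n<q+q'$, the integers $x$ and $y$ are never both positive. Put $\delta(C)=r^-+b^+$.

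**Step 2: marks.** We claim there is a one-point set $S_1$ on the $X$-circle, and a nonempty set $S_2$ of at most $d$ points on the $Y$-circle, such that every cycle satisfies
$$\int_{C^+\cap\,\mathrm{red}}\mathrm{dist}(Y,S_2)\le4\pi\delta(C),\qquad\int_{C^-\cap\,\mathrm{blue}}\mathrm{dist}(X,S_1)\le4\pi\delta(C). \tag{12}$$

If $x\le0$, then $r^+\le r^-\le\delta$. Distances on the $Y$-circle are at most $\pi$, so the first bound holds for any nonempty $S_2$.

If $x\ge1$, then $y\le0$ and $b^-\le b^+\le\delta$. Hence $Y(C)$ has diameter at most $\delta(C)$. Process these cycles in order of nondecreasing $\delta$, as in Vitali's covering lemma. Keep a cycle if its $Y$-image misses the images of those already kept. Let $S_2$ contain one point of each kept image, or one arbitrary point if there are none.

Every processed cycle's image meets the image of a kept cycle with no larger $\delta$. Thus $\mathrm{dist}(Y,S_2)\le2\delta(C)$ on $C$, and $r^+\le2\pi$ gives the first bound.

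To count the marks, note that a kept cycle with $y\ne0$ has the whole circle as its image, so it is the only one kept. Otherwise the kept cycles are disjoint, and each contains at least $k=xq\ge q$ chords. There are then at most $\lfloor n/q\rfloor=d$ of them.

For the second bound, exchange $(x,r^+,r^-,Y,q)$ with $(y,b^-,b^+,X,q')$ and use $\lfloor n/q'\rfloor=1$.

**Step 3: profiles.** Cut the $X$-circle at $S_1$ and place one red profile on it. Call the resulting functions $\sigma_1,m_1$.

Cut the $Y$-circle at $S_2$. Divide each interval longer than $4\bar\ell$ into equal pieces with lengths in $[2\bar\ell,4\bar\ell]$. Place a blue profile on every piece and every undivided interval, obtaining $\sigma_2,m_2$.

We check that these profiles exist for large $n$, and estimate them. We have $c\le\tau/\alpha$ and $1/c\le\tau/\beta$, while $\tau^2\le2\alpha\beta$ by Theorem 1. Hence $c^2\le2\beta/\alpha$ and $c^{-2}\le2\alpha/\beta$. So $(1+\kappa^2)w$ is at most $2\pi/q'$ for the red profile and at most $8\pi/(qd)$ for each blue one. Both are $O(1/n)$.

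Thus $w$ and $|\kappa|w$ are $O(1/n)$, and $f=1+O(1/n)$. Using $\sigma-\kappa=-(1+\kappa^2)\sin t/f$ and $|\kappa|K=1+\kappa^2$ in (10), we get
$$\begin{aligned}\sigma_1&=c+O(1/n),&\quad|m_1|&\le O(K/n)\,\mathrm{dist}(\cdot,S_1),\\ \sigma_2&=-1/c+O(1/n),&\quad|m_2|&\le O(K/n)\,\mathrm{dist}(\cdot,S_2).\end{aligned} \tag{13}$$

Write the total blue drop as $q'\tau+E$. We claim
$$0\le E\le O(q'\beta/n). \tag{14}$$
The upper bound follows from (13) and $\beta/c\le\tau$.

For the lower bound, write the tangent to $\Lambda$ at $\bar\ell$ as $\Lambda'(\bar\ell)\ell-\Lambda_0$, where $\Lambda_0\ge0$. An undivided interval of length $\ell$ has at least this drop. A piece of length $u\ge2\bar\ell$ has drop
$$\Lambda(u)\ge u\Lambda'(u/2)\ge u\Lambda'(\bar\ell),$$
since $\Lambda'$ is convex and increasing. So the tangent bound also holds for divided intervals. Summing over at most $d$ intervals of total length $d\bar\ell$ gives a drop of at least $d\Lambda(\bar\ell)=q'\tau$.

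**Step 4: allowed slopes.** On $\mathbb T$, put $m=m_1(X)+m_2(Y)$. This satisfies the second condition in (6). From now on, $\sigma_1,m_1$ are evaluated at $X$, and $\sigma_2,m_2$ at $Y$.

On red parts, $X'=1$ and $Y'=0$. Write $s'=\sigma_1+\nu$ and subtract the identity satisfied by the red profile. Condition (5) becomes
$$\nu(\nu+G_1)\le2m_2\sigma_1,\qquad G_1=2\sigma_1-c+1/c-2m=K+O(K/n).$$
On blue parts, with $s'=\sigma_2+\nu$, it becomes
$$\nu(\nu+G_2)\le2m_1\sigma_2,\qquad G_2=2\sigma_2-c+1/c-2m=-K+O(K/n).$$
For large $n$ we have $G_1\ge3K/4$, $G_2\le-3K/4$, $|\sigma_j|\le2K$ and $16|m_j|\le K/2$. Hence (5) holds whenever $s'$ lies in the nonempty interval
$$[g_-,g_+]=\begin{cases}[\sigma_1-K/2,\ \sigma_1-16|m_2|]&\text{on red parts},\\ [\sigma_2+16|m_1|,\ \sigma_2+K/2]&\text{on blue parts}.\end{cases}$$
Indeed, the two left sides are then at most $-4K|m_2|$ and $-4K|m_1|$, respectively.

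**Step 5: the cycle condition.** By (11), the integral of $\sigma_1\,dX+\sigma_2\,dY$ around $C$ is
$$xq\tau+y(q'\tau+E)=k\tau+yE.$$
If $y<0$, then $|y|q'\beta\le b^+\le\delta(C)$. By (14), $yE\ge-O(\delta(C)/n)$ in all cases. Using (12) and (13),
$$\begin{aligned}\int_{C^+}g_+-\int_{C^-}g_-&=k\tau+yE+\frac K2\delta(C)-16\int_{C^+\cap\,\mathrm{red}}|m_2|-16\int_{C^-\cap\,\mathrm{blue}}|m_1|\\&\ge k\tau+K\delta(C)\Big(\frac12-O(1/n)\Big).\end{aligned}$$
All constants are independent of $\theta$ and $\Phi$. Thus (9) holds once $n$ exceeds an absolute constant. Lemma 3 supplies $s$, and Lemma 2 excludes $\tau^*$. ∎

### E. Proof of Corollary 1

*Proof.* By [5, Theorem 2.1], the posterior trace is supermodular on every finite list of independent noisy coordinate measurements, repetitions allowed, if and only if sign changes of the coordinates turn the prior information matrix into an M-matrix. Every such list for the batch state is a subset of the sensor–time pairs of some sensor family. So a system is supermodular exactly when every $\bar\Omega_{1:T}$ has this property. In particular, M-systems are supermodular.

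For a supermodular system, split the matrices (1) by sign as $D=D_0-D^++D^-$ and $B=B^+-B^-$. Here $D_0$ is the diagonal of $D$, and the other matrices are nonnegative. Let $\tilde L$ have coefficients $D_0-D^+-D^-$ and $B^++B^-$.

By (4), $L(z)\succeq\epsilon I$ on the unit circle for some $\epsilon>0$. The finite block Toeplitz sections of $L$ satisfy the same bound. They are principal submatrices of batch information matrices, so sign changes turn them into the sections of $\tilde L$. Testing these on vectors $(v,\dots,v)$ of increasing length gives $\tilde L(1)\succeq\epsilon I$.

Now let $\hat L$ have coefficients
$$\hat D=\begin{pmatrix}D_0-D^+&-D^-\\-D^-&D_0-D^+\end{pmatrix},\qquad\hat B=\begin{pmatrix}B^+&B^-\\B^-&B^+\end{pmatrix}.$$
It acts as $L$ on vectors $(v,-v)$ and as $\tilde L$ on vectors $(v,v)$. It is therefore admissible, and it is singular at every nonzero pole. By Lemma 1, the poles lie in $\mathcal R_{2n}$.

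Finally, $n^*\omega h\to2\pi\omega^2/(a^2+\omega^2)<2\pi$. For small $h$, condition (3) thus applies to every $3\le n\le n^*+1$, and it reads $n>n^*$. Since the sets $\mathcal R_n$ increase with $n$, both dimension claims follow. ∎
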